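# A Short Convergence Proof for Federated Learning with Incrementally Aggregated Gradients

Claude

*Autonomous unpublished manuscript*

***Abstract*— We revisit `FedTrack`, the federated algorithm of Mitra, Jaafar, Pappas and Hassani for finite-sum client losses. Their main theorem gives exact, deterministic linear convergence for smooth and strongly convex problems. Its proof uses five lemmas, which bound the client drift and a gradient estimation error in terms of each other and resolve the two bounds by induction. We replace that argument with a single short computation. The idea is to expand every local direction around the global gradient at the start of the round, which produces a negative term that absorbs all errors. The proof is self-contained and recovers the original strongly convex, non-convex and Polyak-Łojasiewicz guarantees with their exact constants. It also extends them from the step-size $1/(18LH)$ to every step-size up to $3/(5LH)$, where $L$ is the smoothness constant and $H$ is the number of local steps.**

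## I. Introduction

In federated learning (FL), several clients minimize the average of their loss functions without pooling their data [1]. To save communication, each client takes many steps on its own before a server averages the results. A convergence proof must therefore account for *client drift*, the distance a client travels from the shared model. If the clients also save computation by reusing old gradients, the proof must account for *staleness* as well.

Both effects occur in `FedTrack`, introduced by Mitra, Jaafar, Pappas and Hassani [2]. Their main theorem states that each round multiplies the optimality gap by at most $1-1/(18\kappa)$, where $\kappa$ is the condition number. This holds however much the clients' losses differ, and in whatever order their gradients are refreshed. Our aim is to prove this theorem as directly as possible.

**Related Work:** The only earlier proof of the theorem that we know is the one in [2]. It builds on the analysis of `FedLin` [3], which uses full local gradients and already requires a separate drift lemma. The reuse of old gradients comes from the incremental aggregated gradient (`IAG`) method [4], [5]. For single-machine `IAG`, Zhu, Heath and Mitra [6] recently gave a short analysis, based on a Lyapunov function over a window of past directions and a bound on an initial burn-in phase.

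We borrow two ideas. The first is to bound the error of a stale gradient by the length of the path travelled, as is done in [2], [5] and [6]. The second is to keep the negative term $-\|v\|^2$ in the identity $-2\langle g,v\rangle=\|v-g\|^2-\|v\|^2-\|g\|^2$ and use it to cancel an estimation error. Nguyen, Liu, Scheinberg and Takáč use this device for non-convex `SARAH` [7, Lemmas 1 and 3], and it also underlies the analysis of `PAGE` [8]. Those stochastic analyses apply it at each iteration, with $g$ the gradient at the current iterate.

**Contributions:** We apply this identity with *one fixed vector $g$ for all clients and all local steps of a round*, namely the global gradient at the shared model. Drift and staleness then become a single error, which cancels against the client's own squared step lengths. As a result, we never have to bound the drift in terms of the gradient. The proof needs no error recursion, no induction over local steps and no Lyapunov function. One lemma yields all three theorems of [2], for step-sizes up to $10.8$ times the original one.

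## II. Problem Formulation

We keep the notation of [2]. The clients are indexed by $\mathcal S=\{1,\dots,m\}$, and client $i$ holds component functions $f_{i,j}:\mathbb R^d\to\mathbb R$ indexed by $\mathcal D_i=\{1,\dots,m_i\}$. The goal is to minimize

$$
f(x)=\frac1m\sum_{i\in\mathcal S}f_i(x),\qquad\text{where}\qquad f_i(x)=\frac1{m_i}\sum_{j\in\mathcal D_i}f_{i,j}(x). \tag{1}
$$

Throughout, each $f_{i,j}$ is $L_{i,j}$-smooth, meaning that it is differentiable and its gradient is $L_{i,j}$-Lipschitz. Put $L=\max_{i,j}L_{i,j}>0$. Every component is then $L$-smooth, and by averaging so is $f$. The components are never assumed to be convex.

A differentiable function $h$ is $\mu$-strongly convex, with $\mu>0$, if for all $x,y\in\mathbb R^d$,

$$
h(y)\ge h(x)+\langle\nabla h(x),y-x\rangle+\frac\mu2\|y-x\|^2. \tag{2}
$$

We write $\kappa=L/\mu$, and $x^*$ denotes a minimizer of $f$ when one exists.

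## III. The Algorithm: FedTrack

`FedTrack` [2, Algorithm 1] takes a step-size $\eta>0$, a number $H\ge1$ of local steps and an initial model $\bar x_1$. In round $t$, every client starts at $x^{(t)}_{i,0}=\bar x_t$ and works with two gradient estimates.

**Global gradient estimator:** Each client evaluates all of its component gradients at $\bar x_t$. The server collects the vectors $\nabla f_i(\bar x_t)$ and returns their average $\nabla f(\bar x_t)$, which stays fixed for the round.

**Local gradient estimator:** At each local step $\ell\ge1$, client $i$ refreshes one of its stored component gradients. Let $\tau^\ell_{i,j}\in\{0,\dots,\ell\}$ be the last step, up to step $\ell$ of the current round, at which $\nabla f_{i,j}$ was evaluated. The average of the stored gradients is

$$
g^{(t)}_{i,\ell}=\frac1{m_i}\sum_{j\in\mathcal D_i}\nabla f_{i,j}\Big(x^{(t)}_{i,\tau^\ell_{i,j}}\Big).
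$$

For $\ell=0,\dots,H-1$, the client performs the update

$$
x^{(t)}_{i,\ell+1}=x^{(t)}_{i,\ell}-\eta\,v^{(t)}_{i,\ell},\qquad v^{(t)}_{i,\ell}=\nabla f(\bar x_t)-\nabla f_i(\bar x_t)+g^{(t)}_{i,\ell}. \tag{3}
$$

The server then ends the round by setting

$$
\bar x_{t+1}=\frac1m\sum_{i\in\mathcal S}x^{(t)}_{i,H}. \tag{4}
$$

**Remark 1.** *We use nothing about the refresh order except $0\le\tau^\ell_{i,j}\le\ell$. The order may therefore vary arbitrarily between clients and between rounds.*

## IV. Main Results

Theorems 1, 2 and 3 below contain the theorems of [2] with the same numbers as the case $\eta=1/(18LH)$. They are proved in Section V.

**Theorem 1.** *Let each $f_{i,j}$ be $L_{i,j}$-smooth, and let $f$ be $\mu$-strongly convex (as it is whenever every $f_i$ is). For $0<\eta\le\frac{3}{5LH}$ and all $T\ge1$, the iterates of `FedTrack` satisfy*

$$
f(\bar x_{T+1})-f(x^*)\le(1-\eta\mu H)^T\big(f(\bar x_1)-f(x^*)\big). \tag{5}
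$$

*For $\eta=\frac1{18LH}$, the factor on the right is $\left(1-\frac1{18\kappa}\right)^T$.*

Without convexity, we obtain a bound on the gradient.

**Theorem 2.** *Let each $f_{i,j}$ be $L_{i,j}$-smooth. For $0<\eta\le\frac3{5LH}$ and all $T\ge1$, the iterates of `FedTrack` satisfy*

$$
\min_{1\le t\le T}\|\nabla f(\bar x_t)\|^2\le\frac{2}{\eta HT}\big(f(\bar x_1)-f(\bar x_{T+1})\big). \tag{6}
$$

*For $\eta=\frac1{18LH}$, the factor on the right is $36L/T$.*

**Discussion:** The proof in [2] begins with a six-term bound on the change in $f$ over a round (Lemma 1 there), two parts of which are imported from [3]. It then bounds the estimation error by the drift (Lemma 2) and quotes the non-expansiveness of a gradient step (Lemma 3). Next it bounds the drift by induction (Lemma 4) and substitutes the result back into the error bound (Lemma 5). The non-convex case requires a second induction (Lemma 6). Displays (9)–(11) below replace all six lemmas.

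The shorter argument also gives a better rate. At the largest step-size in Theorem 1, the contraction factor per round is $1-3/(5\kappa)$. Remark 3 shows that the constant $3/5$ in that theorem cannot be raised to $4/5$.

As in [2], strong convexity can be weakened. A function $f$ with a minimizer $x^*$ is called $\mu$-PL, with $\mu>0$, if it satisfies the Polyak-Łojasiewicz inequality [9]

$$
\|\nabla f(x)\|^2\ge2\mu\big(f(x)-f(x^*)\big)\qquad\text{for all }x\in\mathbb R^d. \tag{7}
$$

**Theorem 3.** *Let each $f_{i,j}$ be $L_{i,j}$-smooth, and let $f$ be $\mu$-PL. Then (5) holds for $0<\eta\le\frac3{5LH}$ and all $T\ge1$.*

## V. Convergence Analysis

The idea of the proof is as follows. A client's direction can be far from $\nabla f(\bar x_t)$ only if the client has moved far from $\bar x_t$, and this requires long steps. The squared lengths of those same steps enter the bound on the change in $f$ with a negative sign. When $\eta LH$ is small enough, the negative contribution outweighs the error, so we never need to know how long the steps are.

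### A. Preliminaries

Since $f$ is $L$-smooth, $\langle\nabla f(x+s(y-x))-\nabla f(x),\,y-x\rangle\le Ls\|y-x\|^2$ for $s\in[0,1]$. Integrating over $s$ gives the usual bound

$$
f(y)-f(x)\le\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2. \tag{8}
$$

### B. Bounding Global Function Change

**Lemma 1.** *Let each $f_{i,j}$ be $L_{i,j}$-smooth, and let $0<\eta\le\frac3{5LH}$. Then in every round $t$,*

$$
f(\bar x_{t+1})-f(\bar x_t)\le-\frac{\eta H}{2}\|\nabla f(\bar x_t)\|^2.
$$

*Proof.* Omit the superscript $t$, and put $\bar g=\nabla f(\bar x_t)$, $\gamma=\eta H$ and $r_i=\big(\frac1H\sum_{\ell=0}^{H-1}\|v_{i,\ell}\|^2\big)^{1/2}$. By (3) and the triangle and Cauchy-Schwarz inequalities,

$$
\|x_{i,k}-\bar x_t\|\le\eta\sum_{\ell=0}^{H-1}\|v_{i,\ell}\|\le\gamma r_i\qquad\text{for }0\le k\le H. \tag{9}
$$

Every stored gradient was evaluated at one of these points. Smoothness of the components therefore gives

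$$
\|v_{i,\ell}-\bar g\|=\bigg\|\frac1{m_i}\sum_{j\in\mathcal D_i}\Big(\nabla f_{i,j}\big(x_{i,\tau^\ell_{i,j}}\big)-\nabla f_{i,j}(\bar x_t)\Big)\bigg\|\le L\gamma r_i. \tag{10}
$$

Consequently,

$$
\begin{aligned}
f(\bar x_{t+1})-f(\bar x_t)
&\overset{(a)}{\le}\frac1m\sum_{i\in\mathcal S}\bigg[\langle\bar g,\,x_{i,H}-\bar x_t\rangle+\frac L2\|x_{i,H}-\bar x_t\|^2\bigg]\\
&\overset{(b)}{=}\frac1m\sum_{i\in\mathcal S}\bigg[\frac\eta2\sum_{\ell=0}^{H-1}\Big(\|v_{i,\ell}-\bar g\|^2-\|v_{i,\ell}\|^2-\|\bar g\|^2\Big)+\frac L2\|x_{i,H}-\bar x_t\|^2\bigg]\\
&\overset{(c)}{\le}-\frac\gamma2\|\bar g\|^2+\frac{\gamma}{2m}\big(L^2\gamma^2-1+L\gamma\big)\sum_{i\in\mathcal S}r_i^2.
\end{aligned}\tag{11}
$$

Here (a) uses (8), (4) and the convexity of $\|\cdot\|^2$. For (b), substitute $x_{i,H}-\bar x_t=-\eta\sum_\ell v_{i,\ell}$ in the inner product and expand $\|v_{i,\ell}-\bar g\|^2$. Step (c) uses (10), the definition of $r_i$, and (9) with $k=H$. Since $L\gamma\le3/5$, we have $L^2\gamma^2+L\gamma\le24/25<1$, so the last term of (11) is at most zero. □

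### C. Proof of Theorem 1

Apply (2) to $f$ with $y=x^*$, and complete the square:

$$
f(x^*)-f(x)\ge\langle\nabla f(x),x^*-x\rangle+\frac\mu2\|x^*-x\|^2\ge-\frac1{2\mu}\|\nabla f(x)\|^2.
$$

Thus $f$ satisfies (7). Let $\Delta_t=f(\bar x_t)-f(x^*)\ge0$. Lemma 1 and (7) give

$$
\Delta_{t+1}\le\Delta_t-\frac{\eta H}2\|\nabla f(\bar x_t)\|^2\le(1-\eta\mu H)\Delta_t. \tag{12}
$$

If $1-\eta\mu H\ge0$, applying (12) for $t=1,\dots,T$ gives (5). Otherwise (12) forces every $\Delta_t$ to vanish, and (5) is trivial. □

### D. Proof of Theorem 2

Summing Lemma 1 over the first $T$ rounds gives

$$
\frac{\eta H}2\sum_{t=1}^T\|\nabla f(\bar x_t)\|^2\le f(\bar x_1)-f(\bar x_{T+1}).
$$

The sum is at least $T$ times its smallest term, which proves (6). □

### E. Proof of Theorem 3

Section V-C used strong convexity only to obtain a minimizer and (7). Both are now hypotheses, so (12) and (5) follow in the same way. □

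The proofs are now complete. We add two remarks on their scope.

**Remark 2.** *The form of $v_{i,\ell}$ enters only in (10), where it is enough that $\|v_{i,\ell}-\bar g\|\le L\max_{k\le\ell}\|x_{i,k}-\bar x_t\|$. The three theorems therefore also hold for `FedLin` [3] without compression, which is the case $\tau^\ell_{i,j}=\ell$. They hold as well for the `SVRG` directions [10] $v_{i,\ell}=\bar g+\nabla f_{i,j}(x_{i,\ell})-\nabla f_{i,j}(\bar x_t)$, with $j$ chosen arbitrarily at each step. Moreover, (11) is estimated one client at a time. Client $i$ may thus take its own number $H_i$ of steps of size $\gamma/H_i$, and the bounds hold with $\gamma\le 3/(5L)$ in place of $\eta H$.*

**Remark 3.** *Theorem 1 is false with $4/5$ in place of $3/5$. Take one client with the single component $f(x)=\frac L2x^2$ on $\mathbb R$, so that $\mu=L$, and let $\bar x_1\ne0$. Then `FedTrack` is gradient descent, and $f(\bar x_2)/f(\bar x_1)=(1-\eta L)^{2H}$. For $\eta=\frac4{5LH}$, this ratio tends to $e^{-8/5}$ as $H\to\infty$. Since $e^{-8/5}>\frac15=1-\eta\mu H$, the bound (5) fails for large $H$.*

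## VI. Conclusion

We derived the convergence guarantees of `FedTrack` from one inequality: a round decreases the global loss by at least $\frac{\eta H}{2}\|\nabla f(\bar x_t)\|^2$. This is the textbook guarantee for a single gradient step of size $\eta H$. It follows by comparing every local direction with the gradient at the start of the round and retaining the negative squared step lengths. The three theorems of [2] result with their original constants, on a range of step-sizes that, for the bound (5), is within a factor $4/3$ of the largest possible uniformly in $H$.
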